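\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{\bf Upper and Lower Bounds on the Training Loss of Online Locally Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass stochastic gradient descent (SGD) with locally added noise is a standard way to learn from a stream of sensitive records. Much more is known about its population loss than about its loss on the records it has seen. We study this training loss when gradients are bounded and the population objective is convex; individual losses may be non-convex. Take $n$ users, dimension $d$, Gaussian privacy budget $\mu$, and step sizes $\eta_i=\eta i^{-\alpha}$ with $0\le\alpha<1/2$. We prove that the worst-case expected gap between training and population loss at the last iterate has exact order $\eta_n\min\{1+\mu,\sqrt d,\sqrt n\}$. The same holds for the averaged iterate up to a logarithmic factor. It follows that the training-loss bound stated by Shi et al.\ (2025) for the averaged estimator is valid up to a constant when $\mu^3\log(ed)\le d$, and fails by an unbounded factor when $n\ge d\to\infty$ and $\mu^3/d\to\infty$. It also follows that privacy noise can help. For large $d\le n$ and the best $\eta$, the worst-case excess training loss of the average has order $d^{1/4}/\sqrt n$ without noise, but $d^{1/6}/\sqrt n$, up to a logarithmic factor, at $\mu=d^{1/3}$.
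\end{abstract}

\section{Introduction}

Statistical models are often fitted to medical, financial or behavioral records whose owners do not want them disclosed. Differential privacy \citep{dwork} limits what a computation reveals about any one record. In its local form (LDP), each person randomizes their own contribution, so no collector has to be trusted \citep{duchi}. SGD suits this model well: each arriving user sends one noisy gradient and is never contacted again.

\citet{shi} analyze this procedure in finite samples. They call its last iterate LDP-SGD and its running average LDP-ASGD. Their results without strong convexity have two distinctive features. Curvature is assumed only for the population objective $F$, while individual losses need only have bounded gradients. Yet the error in their Theorems 5 and 6 is defined through the \emph{empirical} objective $\hat F$. For $F$, bounds of that kind are classical \citep{moulines}. For $\hat F$, they assert that one pass fits the sample about as well as it fits the population, whatever the privacy budget.

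Earlier work does not decide whether this is so. With step size $\eta$, the gap between the two losses is $\mathcal O(\eta)$ if every individual loss is smooth and convex and $\eta$ is small enough \citep{hardt}, and $\mathcal O(\eta\sqrt n)$ if every loss is convex \citep{bassily}. For noiseless SGD, \citet{koren} showed that the training loss can exceed the population loss by order $\eta\sqrt n$, which they named benign underfitting. \citet{schliserman} and \citet{vansover} reduced the required dimension to nearly linear in $n$. For noisy algorithms, \citet{pensia} add up the information leaked by all steps, which gives a bound that does not decay over one pass. The sharper bounds of \citet{mou} and \citet{li} concern bounded losses and noise that is, in every coordinate, at least of the order of the whole gradient. To our knowledge, the dependence on the noise level between these extremes was unknown.

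This paper determines that dependence. Our contributions, all for bounded gradients and convex $F$, are the following.
\begin{enumerate}
\item For arbitrary step sizes, we bound the expected gap of LDP-SGD by a constant times the root mean square step times $\kappa=\min\{1+\mu,\sqrt d,\sqrt n\}$. For LDP-ASGD we lose one logarithm. No bound on curvature, on the losses or on the domain is needed.
\item For steps $\eta i^{-\alpha}$ with $0\le\alpha<1/2$, we give a matching lower bound. When $\kappa$ exceeds a constant, we construct non-convex losses with $F\equiv0$ on which both estimators underfit by order $\eta_n\kappa$.
\item For these steps we find the worst-case training loss of LDP-ASGD up to a logarithm, provided $d$ and $n$ exceed a constant and $d/\mu^2$ is at most a constant multiple of $n$. For $n\ge d$, the bound of \citet{shi} stops holding near $\mu=d^{1/3}$. Beyond that point, reducing the noise makes the worst-case fit worse.
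\end{enumerate}

The upper bound draws on two existing ideas. One is the control of generalization by mutual information \citep{xu}, including its chained forms \citep{asadi,clerico}. The other is to absorb a discrepancy gradually into later noise \citep{feldman18,eldan,bok,altschuler,bravo}. We combine them by joining the estimator to a data-independent point along a curve that is short and carries little information. The lower bound uses nearly orthogonal codewords, as in \citet{feldman16}, and stores the sample in the iterate, as in \citet{schliserman}. Its new ingredient is a martingale that selects a codeword without any population drift, although noise keeps corrupting the stored message.

Section \ref{sec:pre} collects background, and Section \ref{sec:meth} sets up the estimators. Section \ref{sec:thm} states the results, and Section \ref{sec:con} concludes. All proofs are in the Supplementary Material that follows the references.

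\section{Preliminaries}\label{sec:pre}

We recall the privacy notion and three standard inequalities. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Lt{Y}=(E\|Y\|^2)^{1/2}$, and $I(\cdot\,;\cdot)$ is mutual information in nats. The symbols $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ may depend on $\alpha$ only.

\begin{definition}[Local $\mu$-GDP; \citealp{dong}]
A randomizer $\mathcal M$ is locally $\mu$-Gaussian differentially private if, for all inputs $x,x'$ and events $A$,
\[
\Pr\{\mathcal M(x)\in A\}\le\Phi\big(\Phi^{-1}(\Pr\{\mathcal M(x')\in A\})+\mu\big),
\]
where $\Phi$ is the standard normal distribution function.
\end{definition}

\begin{proposition}[Donsker--Varadhan; see \citealp{boucheron}]\label{p:dv}
If $\phi$ is bounded and $Y'$ is a copy of $Y$ independent of $S$, then $E\phi(Y,S)\le I(Y;S)+\log Ee^{\phi(Y',S)}$.
\end{proposition}

\begin{proposition}[Bounded differences; see \citealp{boucheron}]\label{p:bd}
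Let $X$ be a function of $n$ independent variables that changes by at most $a$ when one of them changes. Then $\Pr(X>EX+t)\le\exp\{-2t^2/(na^2)\}$ for $t>0$.
\end{proposition}

\begin{proposition}[Gaussian channel; see \citealp{cover}]\label{p:cap}
If $X\in\R^d$ has $\Lt X\le r$ and $\Gamma\sim N(0,I_d)$ is independent of $X$, then $I(X+t\Gamma;X)\le\frac d2\log\{1+r^2/(dt^2)\}$ for $t>0$.
\end{proposition}

\section{Methodology}\label{sec:meth}

Let $S=(x_1,\dots,x_n)$ be an i.i.d.\ sample from $\Pi$. For a measurable loss $f(\theta,x)$, integrable in $x$ for each $\theta\in\R^d$, put
\[
F(\theta)=Ef(\theta,x_1),\qquad \hat F(\theta)=\frac1n\sum_{i=1}^nf(\theta,x_i).
\]
We call $(f,\Pi)$ a problem. Fix a starting point $\theta_0$ and deterministic steps $\eta_i>0$.

\begin{condition}\label{c1}
Each $f(\cdot,x)$ is differentiable, with $\|\nabla f(\theta,x)\|\le C_0$ everywhere.
\end{condition}

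\begin{condition}\label{c2}
$F$ is convex and has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$.
\end{condition}

\begin{remark}
\citet{shi} also require $F$ to be smooth, with a locally linear gradient. Our upper bounds do not use these requirements. All our examples satisfy them.
\end{remark}

The LDP-SGD and LDP-ASGD estimators are $\theta_n$ and $\bar\theta_n=n^{-1}\sum_{i=1}^n\theta_i$, where
\begin{equation}\label{sgd}
\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},x_i)+\eta_iC_0\omega_i,\qquad\omega_i=\frac2\mu Z_i .
\end{equation}
The $Z_i$ are i.i.d.\ and independent of $S$. We allow $\mu=\infty$, which is noiseless SGD. All results hold for both of the following choices. We write $\Omega=E\|\omega_i\|^2$.

\begin{example}[Gaussian mechanism]
If $Z_i\sim N(0,I_d)$, each report is locally $\mu$-GDP, and $\Omega=4d/\mu^2$.
\end{example}

\begin{example}[Laplace mechanism]
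If $Z_i$ has independent standard Laplace coordinates, each report is $\varepsilon$-LDP with $\varepsilon=\mu\sqrt d$, and $\Omega=8d/\mu^2$.
\end{example}

Define the \emph{gap} of a random vector $Y$ by $G(Y)=E\{\hat F(Y)-F(Y)\}$. A positive gap means underfitting. The excess training losses studied by \citet{shi} are
\[
\Delta_n=E\{\hat F(\theta_n)-\hat F(\theta^*)\},\qquad\bar\Delta_n=E\{\hat F(\bar\theta_n)-\hat F(\theta^*)\}.
\]
Since $\theta^*$ is not random,
\begin{equation}\label{split}
\bar\Delta_n=E\{F(\bar\theta_n)-F(\theta^*)\}+G(\bar\theta_n),
\end{equation}
and likewise for $\Delta_n$. Let $\bar\eta=(n^{-1}\sum_{i\le n}\eta_i^2)^{1/2}$. For $\eta_i=\eta i^{-\alpha}$, $\alpha\in[0,1)$ and $n\ge2$, the bound on $\bar\Delta_n$ in their Theorem 6 is, up to factors depending on $\alpha$,
\begin{equation}\label{Bn}
B_n=\frac{D^2}{n\eta_n}+C_0^2(1+\Omega)\frac{\bar\eta^2}{\eta_n}.
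\end{equation}
For $\alpha<1/2$ we have $\eta_n\le\bar\eta\le\eta_n/\sqrt{1-2\alpha}$, so the second term has order $C_0^2(1+\Omega)\eta_n$.

\section{Theoretical properties}\label{sec:thm}

The results are expressed through
\[
N=\min\{d,n\},\qquad\kappa=\min\{1+\mu,\sqrt N\},\qquad L=1+\log(\sqrt N/\kappa).
\]
Note that $1\le L\le\log(ed)$, and that $L=1$ without noise.

\subsection{Upper bounds on the gap}

\begin{theorem}\label{t:up}
Under Conditions \ref{c1} and \ref{c2}, for any positive step sizes and any $\mu\in(0,\infty]$,
\[
|G(\theta_n)|\le C\,C_0^2\,\bar\eta\,\kappa,\qquad|G(\bar\theta_n)|\le C\,C_0^2\,\bar\eta\,\kappa L .
\]
\end{theorem}

\begin{remark}
The parameters enter as follows.
\begin{itemize}
\item \textbf{Initial condition:} Neither bound involves $D$.
\item \textbf{Dimension:} The gap of LDP-SGD is $\mathcal O\{C_0^2\bar\eta(1+\mu)\}$ in every dimension. So a gap of order $\bar\eta\sqrt n$ is impossible once the noise per coordinate is much larger than $C_0/\sqrt n$.
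\item \textbf{Individual budgets:} If user $i$ has budget $\mu_i$, the same proof applies with $\mu=\max_i\mu_i$.
\end{itemize}
\end{remark}

\subsection{A matching construction}

\begin{theorem}\label{t:low}
Let $\eta_i=\eta i^{-\alpha}$ with $\alpha\in[0,1/2)$. There are $c_\alpha>0$ and $\kappa_\alpha\ge5$ such that the following hold for all $n,d,\mu,\eta$ and $C_0$.
\begin{itemize}
\item[(i)] If $\kappa\ge\kappa_\alpha$, some problem satisfying Condition \ref{c1}, with infinitely differentiable losses and $F\equiv0$, has
\[
\min\{G(\theta_n),G(\bar\theta_n)\}=\min\{\Delta_n,\bar\Delta_n\}\ge c_\alpha C_0^2\eta_n\kappa .
\]
\item[(ii)] For every value of $\kappa$, another such problem has $\max\{G(\theta_n),G(\bar\theta_n)\}\le-c_\alpha C_0^2\eta_n\kappa$.
\end{itemize}
Hence the supremum of $|G(\theta_n)|$ under Conditions \ref{c1} and \ref{c2} is $C_0^2\eta_n\kappa$, up to factors depending only on $\alpha$.
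\end{theorem}

\begin{remark}
We describe the construction and its scope.
\begin{itemize}
\item \textbf{Mechanism:} Each user holds one of $k\asymp\kappa^2$ features and a random label. One block of the parameter tallies the labels by feature. Its $k$ signs are informative, but a tiny displacement changes them, so a Lipschitz loss gains little from reading them. A second block performs a random walk that settles near a codeword for a nearby sign pattern. Codewords are far apart, so the loss can read all $k$ signs there at full scale. This gains the factor $\sqrt k$.
\item \textbf{Scope:} The losses are non-convex, have large curvature, and depend on $n$. The constant $\kappa_\alpha$ is large and has not been optimized. The theorem therefore concerns the assumptions of \citet{shi}, not their regression examples.
\item \textbf{Flatness of $F$:} Adding $m(1+\|\theta-\theta_0\|^2)^{1/2}$ to every loss makes $F$ strongly convex on bounded sets. For small $m>0$ the bounds persist, because the iterates are continuous in $m$.
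\end{itemize}
\end{remark}

\subsection{The training loss}

Let $R_n(\eta)$ be the supremum of $\bar\Delta_n$ over all problems satisfying Conditions \ref{c1} and \ref{c2}. Put $A_n=\min\{C_0D,\,D^2/(n\eta_n)\}$.

\begin{theorem}\label{t:train}
Let $\eta_i=\eta i^{-\alpha}$ with $\alpha\in[0,1/2)$. If $N\ge\kappa_\alpha^2$ and $\Omega\le n$, then
\[
c_\alpha\{A_n+C_0^2\eta_n(\Omega+\kappa)\}\le R_n(\eta)\le C_\alpha\{A_n+C_0^2\eta_n(\Omega+\kappa L)\}.
\]
Consequently,
\[
c_\alpha C_0D\sqrt{\frac{\Omega+\kappa}n}\le\inf_{\eta>0}R_n(\eta)\le C_\alpha C_0D\sqrt{\frac{\Omega+\kappa L}n}.
\]
\end{theorem}

So the factor $1+\Omega$ in \eqref{Bn} must be replaced by $\kappa+\Omega$, up to the logarithm $L$. The next result says when this matters.

\begin{corollary}\label{cor}
Let $\eta_i=\eta i^{-\alpha}$.
\begin{itemize}
\item[(i)] If $\alpha\in[0,1)$ and $\mu^3\log(ed)\le d$, then $\bar\Delta_n\le C_\alpha B_n$ under Conditions \ref{c1} and \ref{c2}.
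\item[(ii)] If $\alpha\in[0,1/2)$, $n\ge d$ and $\kappa\ge\kappa_\alpha$, then some problem satisfying both conditions with $D=0$ has $\bar\Delta_n\ge c_\alpha\min\{\mu^3/d,\sqrt d\}\,B_n$.
\end{itemize}
\end{corollary}

\begin{remark}
Take $d=n$ and $\mu=\sqrt n$, and fix $\eta$, $C_0$ and $\alpha\in(1/3,1/2)$. Then $\Omega$ is constant, and the bounds in Theorems 5 and 6 of \citet{shi} tend to zero. By Theorem \ref{t:low}, both $\Delta_n$ and $\bar\Delta_n$ can grow like $n^{1/2-\alpha}$. So neither statement holds for all budgets with $\hat F$ as written. Our example does not contradict the versions with $F$ in place of $\hat F$.
\end{remark}

\subsection{Summary of theoretical results}

Table \ref{tab} lists the three regimes. The bound $B_n$ always improves as privacy is relaxed. The worst-case training loss does not, because noise also limits how much of the sample the iterate can store. The costs $d/\mu^2$ and $\mu$ balance at $\mu=d^{1/3}$. There the tuned training loss is $\mathcal O(C_0Dd^{1/6}\sqrt{\log(d)/n})$, whereas noiseless SGD incurs order $C_0Dd^{1/4}/\sqrt n$ or more for every $\eta$.

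\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
&$\mu\le d^{1/3}$&$d^{1/3}\le\mu\le d^{1/2}$&$\mu\ge d^{1/2}$\\\hline
$\sup|G(\theta_n)|/(C_0^2\eta_n)$&$1+\mu$&$\mu$&$\sqrt d$\\\hline
$\sqrt n\,\inf_\eta R_n(\eta)/(C_0D)$&$\sqrt d/\mu$&$\sqrt\mu$&$d^{1/4}$\\\hline
$\sqrt n\,\inf_\eta B_n/(C_0D)$&$\sqrt d/\mu$&$\sqrt d/\mu$&$1$\\\hline
\end{tabular}
\caption{Orders for $\alpha\in[0,1/2)$, $\kappa_\alpha^2\le d\le n$ and $\Omega\le n$. The middle row holds up to a factor $\sqrt L$.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

For bounded gradients, a convex population objective and steps $\eta i^{-\alpha}$ with $\alpha<1/2$, we have found the order of the worst-case gap of LDP-SGD jointly in sample size, dimension and privacy budget. Up to a logarithm, this also gives the training loss of LDP-ASGD and the budgets for which the bound of \citet{shi} holds. We have not settled whether the factor $L$ is needed for the average. Our lower bound does not cover $\alpha\ge1/2$, and it leaves room for smaller gaps when every individual loss is convex.

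\begin{thebibliography}{99}\small
\bibitem[Altschuler and Chewi(2024)]{altschuler} Altschuler, J. M. and S. Chewi (2024). Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.
\bibitem[Asadi et al.(2018)]{asadi} Asadi, A. R., E. Abbe, and S. Verd\'u (2018). Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}.
\bibitem[Bassily et al.(2020)]{bassily} Bassily, R., V. Feldman, C. Guzm\'an, and K. Talwar (2020). Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}.
\bibitem[Bok et al.(2024)]{bok} Bok, J., W. Su, and J. M. Altschuler (2024). Shifted interpolation for differential privacy. \emph{ICML}.
\bibitem[Boucheron et al.(2013)]{boucheron} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bravo et al.(2025)]{bravo} Bravo, M., J. P. Flores-Mella, and C. Guzm\'an (2025). Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.
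\bibitem[Clerico et al.(2022)]{clerico} Clerico, E., A. Shidani, G. Deligiannidis, and A. Doucet (2022). Chained generalisation bounds. \emph{COLT}.
\bibitem[Cover and Thomas(2006)]{cover} Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory} (2nd ed.). Wiley.
\bibitem[Dong et al.(2022)]{dong} Dong, J., A. Roth, and W. J. Su (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 3--37.
\bibitem[Duchi et al.(2018)]{duchi} Duchi, J. C., M. I. Jordan, and M. J. Wainwright (2018). Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113, 182--201.
\bibitem[Dwork et al.(2006)]{dwork} Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem[Eldan et al.(2020)]{eldan} Eldan, R., D. Mikulincer, and A. Zhai (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
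\bibitem[Feldman(2016)]{feldman16} Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}.
\bibitem[Feldman et al.(2018)]{feldman18} Feldman, V., I. Mironov, K. Talwar, and A. Thakurta (2018). Privacy amplification by iteration. \emph{FOCS}.
\bibitem[Hardt et al.(2016)]{hardt} Hardt, M., B. Recht, and Y. Singer (2016). Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}.
\bibitem[Koren et al.(2022)]{koren} Koren, T., R. Livni, Y. Mansour, and U. Sherman (2022). Benign underfitting of stochastic gradient descent. \emph{NeurIPS}.
\bibitem[Li et al.(2020)]{li} Li, J., X. Luo, and M. Qiao (2020). On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}.
\bibitem[Moulines and Bach(2011)]{moulines} Moulines, E. and F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}.
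\bibitem[Mou et al.(2018)]{mou} Mou, W., L. Wang, X. Zhai, and K. Zheng (2018). Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. \emph{COLT}.
\bibitem[Pensia et al.(2018)]{pensia} Pensia, A., V. Jog, and P.-L. Loh (2018). Generalization error bounds for noisy, iterative algorithms. \emph{ISIT}.
\bibitem[Schliserman et al.(2025)]{schliserman} Schliserman, M., U. Sherman, and T. Koren (2025). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. \emph{ALT}.
\bibitem[Shi et al.(2025)]{shi} Shi, E., J. Xie, B. Jiang, L. Kong, and X. He (2025). Non-asymptotic analysis of online local private learning with SGD. arXiv:2507.07041.
\bibitem[Vansover-Hager et al.(2025)]{vansover} Vansover-Hager, S., T. Koren, and R. Livni (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. \emph{ICML}.
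\bibitem[Xu and Raginsky(2017)]{xu} Xu, A. and M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Write $V=\sum_{i\le n}\eta_i^2=n\bar\eta^2$, and translate so that $\theta_0=0$. For $a,a'>0$, replace $f$ by $aa'f(\theta/a',x)$, $C_0$ by $aC_0$, and $\eta_i$ by $a'\eta_i/a$. This multiplies the iterates by $a'$, and it multiplies both $G$ and $C_0^2\eta_i$ by $aa'$. We may therefore normalize $C_0$ and $V$ freely. We take $C_0=1$ except in Section \ref{s:low}.

\section{Auxiliary lemmas}

The function $\mathcal E=\hat F-F$ is differentiable and $2$-Lipschitz. Hence $|G(Y)-G(Y')|\le2E\|Y-Y'\|$. Also $G(Y)=0$ when $Y$ is independent of $S$. All random vectors below are square integrable, and a dot denotes the derivative in $s$.

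\begin{lemma}\label{l:path}
Let $(Y_s)_{s_0\le s\le s_1}$ have almost surely Lipschitz paths. Suppose that $\Lt{\dot Y_s}\le\nu(s)$ and $I(Y_s;S)\le K(s)$ for almost every $s$. Then
\[
|G(Y_{s_1})-G(Y_{s_0})|\le\frac3{\sqrt n}\int_{s_0}^{s_1}\nu(s)\sqrt{1+K(s)}\,ds .
\]
\end{lemma}

\begin{proof}
For fixed $y$, the variable $\sqrt n\|\nabla\mathcal E(y)\|$ has mean at most $1$. It changes by at most $2/\sqrt n$ when one observation changes. By Proposition \ref{p:bd}, $T(y)=(\sqrt n\|\nabla\mathcal E(y)\|-1)_+$ satisfies $\Pr\{T(y)>t\}\le e^{-t^2/2}$, so $Ee^{T(y)^2/4}\le2$. Proposition \ref{p:dv} gives $ET(Y_s)^2\le4\{K(s)+\log2\}$. Therefore
\[
\Lt{\nabla\mathcal E(Y_s)}\le3\sqrt{\{1+K(s)\}/n}.
\]
Take expectations in $\mathcal E(Y_{s_1})-\mathcal E(Y_{s_0})=\int\ip{\nabla\mathcal E(Y_s)}{\dot Y_s}\,ds$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l:dim}
If $\Lt{Y'-Y}\le r$ and $I(Y;S)\le N$, then $|G(Y')-G(Y)|\le Cr\sqrt{N/n}$.
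\end{lemma}

\begin{proof}
If $N=n$ or $r=0$, the Lipschitz bound suffices. Otherwise $N=d$. Let $X=Y'-Y$, take $\Gamma\sim N(0,I_d)$ independent of everything else, and set
\[
X_s=X+sr\Gamma/\sqrt d,\qquad Y_s=Y+(1-s)X_s,\qquad0\le s\le1 .
\]
This path runs from $Y'$ to $Y$, with $\Lt{\dot Y_s}\le2r$. By the chain rule, data processing and Proposition \ref{p:cap},
\[
I(Y_s;S)\le I(Y;S)+I(X_s;S\mid Y)\le d+I(X_s;X)\le d+\tfrac d2\log(1+s^{-2}).
\]
Lemma \ref{l:path} gives the claim, since $\sqrt{\log(1+s^{-2})}$ is integrable on $(0,1)$.
\end{proof}

We next build a process that follows the iterates while revealing little about $S$. Let
\[
P_i(y)=\operatorname*{argmin}_z\{\eta_iF(z)+\|z-y\|^2/2\}.
\]
Since $F$ is convex, $P_i$ is $1$-Lipschitz and $y=P_i(y)+\eta_i\nabla F(P_i(y))$. Write $g_i=\nabla f(\theta_{i-1},x_i)$. Given deterministic gains $a_i\in[0,1]$, put $y_0=\theta_0$ and
\begin{equation}\label{follow}
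W_i=\theta_{i-1}-\eta_ig_i-P_i(y_{i-1}),\qquad y_i=P_i(y_{i-1})+a_iW_i+\eta_i\omega_i .
\end{equation}
Let $r_i=\Lt{W_i}$ and $\rho_i=\Lt{\theta_i-y_i}$, so that $\rho_0=0$.

\begin{lemma}\label{l:follow}
The process \eqref{follow} has the following properties.
\begin{itemize}
\item[(a)] $\rho_i=(1-a_i)r_i$ and $r_i^2\le\rho_{i-1}^2+\eta_i^2$. In particular, $\rho_i^2\le r_i^2\le V$.
\item[(b)] If $\mu<\infty$, then $I(y_1,\dots,y_n;S)\le(\mu^2/8)\sum_ia_i^2r_i^2/\eta_i^2$.
\item[(c)] If the gains are smooth functions of $s$, then $y_i$ is locally Lipschitz in $s$, and for almost every $s$,
\[
\Lt{\dot y_i}\le(1-a_i)\Lt{\dot y_{i-1}}+|\dot a_i|\,r_i .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Subtracting \eqref{follow} from \eqref{sgd} gives $\theta_i-y_i=(1-a_i)W_i$. Let $z=P_i(y_{i-1})$. Expanding both squares around $\theta_{i-1}-z$ gives
\[
\|W_i\|^2-\|\theta_{i-1}-y_{i-1}\|^2=-2\eta_i\ip{g_i-\nabla F(z)}{\theta_{i-1}-z}+\eta_i^2\{\|g_i\|^2-\|\nabla F(z)\|^2\}.
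\]
Given the first $i-1$ observations and noise vectors, $g_i$ has mean $\nabla F(\theta_{i-1})$. By convexity, the inner product then has nonnegative mean.

(b) Put $h_i=\mu a_iW_i/(2\eta_i)$ and $Z_i'=Z_i+h_i$. Then $y_i=P_i(y_{i-1})+2\eta_iZ'_i/\mu$. So $(y_i)$ is a function of $Z'$ that does not involve $S$. Given $S$, the shift $h_i$ is a function of $Z_1,\dots,Z_{i-1}$, and hence, by induction, of $Z'_1,\dots,Z'_{i-1}$.

Shifting $Z_i$ by a fixed vector $h$ costs at most $\|h\|^2/2$ in Kullback--Leibler divergence. For Gaussian noise this is an equality. For a Laplace coordinate shifted by $t$, the cost is $|t|+e^{-|t|}-1\le t^2/2$. The chain rule now gives
\[
I(Z';S)\le E\,\mathrm{KL}\{\mathrm{Law}(Z'\mid S)\,\|\,\mathrm{Law}(Z)\}\le\tfrac12\sum_iE\|h_i\|^2 .
\]

(c) Write $y_i=(1-a_i)P_i(y_{i-1})+a_i(\theta_{i-1}-\eta_ig_i)+\eta_i\omega_i$. Only $a_i$ and $y_{i-1}$ depend on $s$. Differentiate, and use that $P_i$ is $1$-Lipschitz.
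\end{proof}

\section{Proof of Theorem \ref{t:up}}

Let $y^\circ$ be the process \eqref{follow} with all gains zero. It is independent of $S$, and $\Lt{\theta_i-y_i^\circ}\le\sqrt V$. Lemma \ref{l:dim} then bounds both $|G(\theta_n)|$ and $|G(\bar\theta_n)|$ by $C\bar\eta\sqrt N$. This proves the theorem when $\kappa=\sqrt N$.

Assume from now on that $\kappa=1+\mu<\sqrt N$. For any gains, $\Lt{y_i-y_i^\circ}\le\sqrt V\sum_ja_j$. So both families of processes below converge to $y^\circ$ as $s\to\infty$.

\medskip\noindent\emph{The last iterate.} For $s>0$, let $U_i=s+\sum_{j=i}^n\eta_j^2$ and $a_i=\eta_i^2/U_i$. Then $U_{n+1}=s$ and $1-a_i=U_{i+1}/U_i$.

We claim that $\rho_i^2\le U_{i+1}$. If $\rho_{i-1}^2\le U_i$, then Lemma \ref{l:follow}(a) gives $r_i^2\le U_i+\eta_i^2\le2U_i$ and
\[
\rho_i^2\le U_{i+1}\frac{(U_i-\eta_i^2)(U_i+\eta_i^2)}{U_i^2}\le U_{i+1}.
\]
This proves the claim. In particular, $y_n\to\theta_n$ in $L^2$ as $s\to0$.

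By Lemma \ref{l:follow}(b) and $a_i\le-\log(1-a_i)$,
\[
I(y_n;S)\le\frac{\mu^2}4\sum_ia_i\le\frac{\mu^2}4\log(1+V/s).
\]
Also $|\dot a_i|r_i=a_ir_i/U_i\le a_i\sqrt{2/s}$. So Lemma \ref{l:follow}(c) gives
\[
\Lt{\dot y_n}\le\sqrt{2/s}\,\Big\{1-\prod_i(1-a_i)\Big\}=\sqrt{2/s}\,\frac V{V+s}.
\]
Apply Lemma \ref{l:path} on compact intervals increasing to $(0,\infty)$, and substitute $s=Vt$:
\[
|G(\theta_n)|\le3\sqrt{\frac{2V}n}\int_0^\infty\frac{1+(\mu/2)\sqrt{\log(1+1/t)}}{\sqrt t\,(1+t)}\,dt\le C\bar\eta(1+\mu).
\]

\medskip\noindent\emph{The average.} Now take $a_i=\eta_i^2/(\eta_i^2+s)$ and $\bar y(s)=n^{-1}\sum_{i=1}^ny_i$. Induction with Lemma \ref{l:follow}(a) gives $r_i^2\le s+\eta_i^2$ and $\rho_i^2\le s$. Hence $|\dot a_i|r_i\le a_i/\sqrt s$. Using $1-\prod_j(1-a_j)\le\min\{1,V/s\}$, we obtain
\[
\Lt{\bar\theta_n-\bar y(s)}\le\sqrt s,\qquad I(\bar y(s);S)\le\frac{\mu^2V}{8s},\qquad\Lt{\dot{\bar y}(s)}\le\frac{\min\{1,V/s\}}{\sqrt s}.
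\]
Let $s_0=V\kappa^2/N\le V$. By Lemma \ref{l:path},
\begin{align*}
|G(\bar y(s_0))|&\le\frac3{\sqrt n}\int_{s_0}^\infty\frac{\min\{1,V/s\}}{\sqrt s}\Big(1+\mu\sqrt{V/s}\Big)ds\\
&\le3\bar\eta\,\{4+\mu+\mu\log(V/s_0)\}\le C\bar\eta\kappa L .
\end{align*}
At $s_0$ the information is at most $N$. So Lemma \ref{l:dim} gives
\[
|G(\bar\theta_n)-G(\bar y(s_0))|\le C\sqrt{s_0N/n}=C\bar\eta\kappa .
\]
Adding the last two bounds completes the proof. \qed

\section{Proof of Theorem \ref{t:low}}\label{s:low}

Normalize $C_0=4$ and $V=1$, and put $V_t=\sum_{i\le t}\eta_i^2$. The schedule then satisfies
\begin{equation}\label{sched}
V_t\ge t/n,\qquad\eta_i^2\le1/i,\qquad1-2\alpha\le n\eta_n^2\le1,\qquad\max_{t\le n}|V_t-(t/n)^{1-2\alpha}|\to0,
\end{equation}
where the limit is as $n\to\infty$. In particular, $\max_i\eta_i\to0$. Steps 1--5 analyze an idealized recursion. Step 6 approximates it by SGD on smooth losses.

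\medskip\noindent\textbf{Step 1: the idealized recursion.}
Let $k\le d/201$ be a positive integer and $\mathcal H=\{\pm k^{-1/2}\}^k$. Choose unit vectors $u_p\in\R^{200k}$, $p\in\mathcal H$, with $|\ip{u_p}{u_{p'}}|\le1/8$ for $p\ne p'$. They exist because, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^ke^{-200k/128}<1$.

Define the decoder $H:\R^{200k}\to\R^k$ by
\[
H(w)=\sum_{p\in\mathcal H}p\,\Big(|\ip{u_p}w|-\tfrac34\|w\|\Big)_+ .
\]
Since $\|u_p\pm u_{p'}\|\le3/2$, the summands are nonzero on disjoint open sets. Hence $H$ and each scaled coordinate $\sqrt kH_j$ are $2$-Lipschitz. Moreover, $H(tw)=|t|H(w)$ and $H(u_p)=p/4$. Set $\nabla H_j=0$ at the origin and wherever the gradient does not exist.

Let $v\in\R^k$ and $w\in\R^{200k}$ be the first two blocks of $\theta$. Fix $\tau\in(0,1/10)$, put $\lambda=\tau^{3/4}$, and define
\[
\Lambda(\theta)=\max_{p\in\mathcal H}\{\ip{u_p}w^2+\lambda\ip pv\},\qquad\chi(\theta)=\mathbf 1\{1/2<\|v\|^2<1/2+\tau\}.
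\]
Let $p(\theta)$ be the first maximizer in a fixed ordering of $\mathcal H$.

Fix $0<|b|\le1/2$. An observation is $x=(J,\xi,\xi',\zeta)$, with independent components. Here $J$ is uniform on $\{1,\dots,k\}$, $\xi$ and $\xi'$ are uniform signs, and $\zeta$ is uniform on the ball of radius $|b|$ in $\R^d$. The vector $z_i=4\omega_i-\zeta_i$ has a density, even when $\mu=\infty$. Write $z_i^v,z_i^w$ for its first two blocks, $\chi_i=\chi(\theta_{i-1})$, and $e_j$ for the standard basis vectors. The idealized recursion is
\begin{equation}\label{ideal}
\begin{aligned}
v_i&=v_{i-1}+\eta_i(\xi_ie_{J_i}+z_i^v),\\
w_i&=w_{i-1}+\eta_i\{\xi_i'\chi_iu_{p(\theta_{i-1})}-b\xi_i\sqrt k\,\nabla H_{J_i}(w_{i-1})+z_i^w\}.
\end{aligned}
\end{equation}
The remaining coordinates receive only the noise $\eta_iz_i$. Define the label tally
\[
Q_t=n^{-1/2}\sum_{i\le t}\xi_ie_{J_i}.
\]
Our goal is a lower bound on $E\ip{Q_n}{H(\hat w)}$, where $\hat w$ is either $w_n$ or $n^{-1}\sum_{i=1}^nw_i$.

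In Steps 2--5, $\alpha$ and $\tau$ are fixed. Limits are taken along an arbitrary sequence of parameters with
\begin{equation}\label{limit}
\max\{|b|,\ 1/k,\ k/n,\ k/\mu^2\}\to0 .
\end{equation}
Along it, $n\to\infty$ and $E\|z_i^v\|^2+E\|z_i^w\|^2\to0$.

We also use one moment bound. If a martingale $M$ starts at zero and has conditionally symmetric increments of norm at most $m_i$, then
\begin{equation}\label{four}
E\|M_t\|^4\le3\Big(\sum_{i\le t}m_i^2\Big)^2 .
\end{equation}
This follows by summing $E\|M_i\|^4\le E\|M_{i-1}\|^4+6m_i^2E\|M_{i-1}\|^2+m_i^4$.

\medskip\noindent\textbf{Step 2: the first block acts as a clock.}
Put $v_t^\circ=\sum_{i\le t}\eta_i\xi_ie_{J_i}$ and $w_t^\circ=\sum_{i\le t}\eta_i\xi_i'\chi_iu_{p(\theta_{i-1})}$. The differences $v_t-v_t^\circ$ and $w_t-w_t^\circ$ are martingales whose terminal second moments tend to zero. By Doob's inequality, their maximal norms tend to zero in $L^2$. The martingale
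\[
\|v_t^\circ\|^2-V_t=2\sum_{i\le t}\eta_i\xi_i\ip{v_{i-1}^\circ}{e_{J_i}}
\]
has variance at most $4/k$. Hence $\max_t|\,\|v_t\|^2-V_t|\to0$ in probability.

Let $t_1$ and $t_2$ be the first times at which $V_t\ge1/2-\tau$ and $V_t\ge1/2+2\tau$. These times are deterministic. With probability tending to one, $\chi_i=0$ for all $i\notin(t_1,t_2]$. Also $\sum_i\eta_i^2\chi_i\to\tau$ in probability, and this sum is at most one. By orthogonality of the increments of $w^\circ$,
\begin{equation}\label{clock}
\begin{gathered}
\max_{t\le t_1}\Lt{w_t}\to0,\qquad\max_{t\ge t_2}\Lt{w_t-w_{t_2}}\to0,\\
E\|w_{t_2}\|^2\to\tau,\qquad\max_tE\|w_t\|^2\le\tau+o(1).
\end{gathered}
\end{equation}
Let $X=\|w_{t_2}^\circ-w_{t_1}^\circ\|$. Then $EX^2\to\tau$, and $EX^4\le27\tau^2+o(1)$ by \eqref{four}. H\"older's inequality gives $EX\ge(EX^2)^{3/2}/(EX^4)^{1/2}$, so
\begin{equation}\label{size}
E\|w_{t_2}\|\ge\sqrt\tau/6-o(1).
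\end{equation}

\medskip\noindent\textbf{Step 3: the second block aligns with one codeword.}
Bound $\Lambda(\theta_i)$ from below by its term with $p=p(\theta_{i-1})$. Given the past, both increments in \eqref{ideal} are centered. Since $\xi_i'$ is independent of the other terms, $\ip{u_p}{w_i}$ has conditional variance at least $\eta_i^2\chi_i$. Therefore
\[
E\Lambda(\theta_i)\ge E\Lambda(\theta_{i-1})+\eta_i^2E\chi_i .
\]
This holds however often the maximizer changes. Summing over $(t_1,t_2]$ gives
\[
E\Lambda(\theta_{t_2})\ge\lambda E\max_p\ip p{v_{t_1}}+\tau-o(1).
\]
Until the end of Step 5, write $v,w,Q$ for the values at time $t_2$, and put $p^*=p(\theta_{t_2})$. We have
\[
\Lambda(\theta_{t_2})\le\ip{u_{p^*}}w^2+\lambda\max_p\ip p{v_{t_1}}+\lambda\|v-v_{t_1}\|,
\]
and $E\|v-v_{t_1}\|\le\sqrt{3\tau}+o(1)$. Combining these bounds with $E\|w\|^2\to\tau$ gives
\[
E\|w-\ip{u_{p^*}}wu_{p^*}\|^2=E\|w\|^2-E\ip{u_{p^*}}w^2\le\sqrt3\,\tau^{5/4}+o(1).
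\]
By the properties of $H$,
\begin{equation}\label{align}
\Lt{H(w)-\tfrac14\|w\|p^*}\le C\tau^{5/8}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: this codeword is correlated with the labels.}
Use superscripts for coordinates. Let $p^\circ\in\mathcal H$ have the same signs as $v$. We first study $p^\circ$, and then show that $p^*$ is close to it.

The vector $\sqrt k\,(v_{t_2}^{\circ(j)},Q^{(j)})_{j=1,2}\in\R^4$ is a sum of independent centered terms. Term $i$ has squared norm at most $k(\eta_i^2+1/n)\le2k/i$, and second moment $2(\eta_i^2+1/n)$. Only the first $\mathcal O(k)=o(n)$ terms can exceed a fixed positive threshold. By \eqref{sched}, their total second moment tends to zero. So Lindeberg's condition holds. The two pairs are uncorrelated, their covariance matrices converge, and $\sqrt k\,(v^{(j)}-v_{t_2}^{\circ(j)})\to0$ in $L^2$.

It follows that the pairs $\sqrt k\,(v^{(j)},Q^{(j)})$, $j=1,2$, converge jointly to independent copies of a centered Gaussian pair $(X_1,X_2)$. Here $\operatorname{Var}X_1=1/2+2\tau$, and
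\[
\operatorname{Cov}(X_1,X_2)=\lim n^{-1/2}\sum_{i\le t_2}\eta_i\ge\sqrt{1-2\alpha}\;2^{-1/(1-2\alpha)}.
\]
Thus $\beta=E(X_2\operatorname{sign}X_1)=\sqrt{2/\pi}\,\operatorname{Cov}(X_1,X_2)/\sqrt{\operatorname{Var}X_1}$ satisfies $\beta\ge c_\alpha$, uniformly in $\tau$.

Now $\ip Q{p^\circ}$ is the average of the $k$ exchangeable variables $\sqrt k\,Q^{(j)}\operatorname{sign}v^{(j)}$. Their fourth moments are at most $3+k/n$. So their means tend to $\beta$ and their pairwise covariances tend to zero. Hence
\begin{equation}\label{lln}
\ip Q{p^\circ}\to\beta\quad\text{in }L^2 .
\end{equation}

Comparing $p^*$ with $p^\circ$ in the definition of $\Lambda$ gives $\lambda\ip{p^\circ-p^*}v\le\|w\|^2$. Let $\mathcal D$ be the set of coordinates where they differ. Then
\[
E\,\frac2k\sum_{j\in\mathcal D}\sqrt k\,|v^{(j)}|\le\tau^{1/4}+o(1).
\]
Split the coordinates according to whether $\sqrt k|v^{(j)}|\le\tau^{1/8}$. The Gaussian limit gives
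\[
E|\mathcal D|/k\le\Pr(|X_1|\le\tau^{1/8})+\tau^{1/8}/2+o(1)\le C\tau^{1/8}+o(1).
\]
Since $\|p^*-p^\circ\|^4\le16|\mathcal D|/k$,
\begin{equation}\label{close}
E\|p^*-p^\circ\|^4\le C\tau^{1/8}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: the two estimators.}
We have $\Lt Q\le1$, and $E\|Q\|^4\le3$ by \eqref{four}. Use \eqref{align}, and then H\"older's inequality with exponents $(2,4,4)$:
\[
E\ip Q{H(w)}\ge\tfrac14E\{\|w\|\ip Q{p^\circ}\}-C\Lt w\,(E\|p^*-p^\circ\|^4)^{1/4}-C\tau^{5/8}-o(1).
\]
By \eqref{size}, \eqref{lln} and \eqref{close}, the right side is at least $\beta\sqrt\tau/24-C\tau^{17/32}-o(1)$.

Put $\gamma=1$ for the last iterate and $\gamma=1-t_2/n$ for the average. By \eqref{sched}, eventually $\gamma\ge1/4$ and $(t_2-t_1)/n\le C_\alpha\tau$. So \eqref{clock} gives $\Lt{\hat w-\gamma w}\le C_\alpha\tau^{3/2}+o(1)$. The decoder is Lipschitz and homogeneous, and $Q_n-Q$ is centered and independent of $w$. Hence
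\begin{align*}
E\ip{Q_n}{H(\hat w)}&\ge\gamma E\ip Q{H(w)}-C_\alpha\tau^{3/2}-o(1)\\
&\ge c_\alpha\sqrt\tau-C_\alpha\tau^{17/32}-o(1).
\end{align*}
Fix $\tau$, depending only on $\alpha$, so that the first term is at least twice the second. The sequence was arbitrary. So there are $\epsilon_\alpha\in(0,1/2]$ and $c_\alpha'>0$ such that, whenever the maximum in \eqref{limit} is at most $\epsilon_\alpha$,
\begin{equation}\label{goal}
E\ip{Q_n}{H(\hat w)}\ge2c_\alpha'\qquad\text{for both choices of }\hat w .
\end{equation}

\medskip\noindent\textbf{Step 6: realization by smooth losses.}
Now fix all parameters so that \eqref{goal} holds. Let $O_p$ be the open set on which $\chi=1$ and $p$ is the unique maximizer in $\Lambda$. Ties lie in zero sets of nonzero polynomials. So these disjoint sets cover $\{\chi=1\}$ up to a null set. For $\delta\in\{1,1/2,1/3,\dots\}$, define the sawtooth function
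\[
q_\delta(\theta)=\max_{p\in\mathcal H}\ \min\{\operatorname{dist}(\ip{u_p}w,\delta\mathbb Z),\ \operatorname{dist}(\theta,O_p^c)\}.
\]
It is $1$-Lipschitz, takes values in $[0,\delta]$, and vanishes where $\chi=0$. For almost every $\theta$, and for $\theta=0$, we have $\nabla q_\delta(\theta)=\pm\chi(\theta)(0,u_{p(\theta)},0)$ once $\delta$ is small enough.

Let $\tilde q$ and $\tilde H$ be the convolutions of $q_\delta$ and $H$ with smooth radial probability densities supported in balls of radius $\delta'$. Convolution preserves the Lipschitz bounds. As $\delta'\to0$, the functions converge uniformly and their gradients converge almost everywhere. The gradients also converge at the origin, because $H$ is even and $q_\delta$ vanishes nearby. The loss is
\begin{equation}\label{loss}
f(\theta,x)=-\xi v^{(J)}+\ip\zeta\theta+\xi'\tilde q(\theta)+b\,\xi\sqrt k\,\tilde H_J(w).
\end{equation}
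It is infinitely differentiable, $\|\nabla f\|\le2+3|b|<4$, and $F\equiv0$.

Consider the law of $(\theta_i,J_i,\xi_i)_{i\le n}$ under \eqref{sgd} with this loss. We claim that it converges in total variation to its law under \eqref{ideal}, as $\delta'\to0$ and then $\delta\to0$. Given $(\theta_{i-1},J_i,\xi_i)$, the law of $\theta_i$ is an equal mixture, over $\xi_i'=\pm1$, of translates of the density of $\eta_iz_i$. This mixture does not depend on the sign of $\nabla q_\delta$. Translation is continuous in $L^1$. So in each of the two limits, the transition kernels converge in total variation at $\theta_{i-1}=0$ and at almost every $\theta_{i-1}$.

The distance between the joint laws is at most the sum over $i$ of the kernel distances, averaged under the limiting chain. That chain starts at $0$ and has a density at all later times. Bounded convergence proves the claim.

The variable $\ip{Q_n}{H(\hat w)}$ is bounded in $L^2$ uniformly in $\delta$ and $\delta'$, so its expectation converges as well. By \eqref{goal}, we can choose $\delta\le n^{-1/2}$ and then $\delta'$ so that the actual iterates satisfy $E\ip{Q_n}{\tilde H(\hat w)}\ge c_\alpha'$ for both estimators $\hat\theta\in\{\theta_n,\bar\theta_n\}$.

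It remains to evaluate $G(\hat\theta)=E\hat F(\hat\theta)$ term by term in \eqref{loss}. The iterates form a martingale, so for $t\ge i$,
\[
E\{-\xi_iv_t^{(J_i)}+\ip{\zeta_i}{\theta_t}\}=-\eta_i(1+E\|\zeta\|^2).
\]
For $t<i$ this expectation is zero. Thus the first two terms contribute at most $2n^{-1}\sum_i\eta_i\le2/\sqrt n$ in absolute value. The third contributes at most $\delta$ in absolute value. The fourth contributes exactly $b\sqrt{k/n}\,E\ip{Q_n}{\tilde H(\hat w)}$. Therefore
\[
\operatorname{sign}(b)\,G(\hat\theta)\ge\frac{c_\alpha'|b|\sqrt k-3}{\sqrt n}.
\]

Take $b=\pm\epsilon_\alpha$ and $k=\lfloor\epsilon_\alpha\kappa^2/201\rfloor$. If $\kappa\ge\kappa_\alpha$ with $\kappa_\alpha$ large enough, then $\kappa\le2\mu$ and all requirements on $k$ and $b$ hold. The right side is then at least $c_\alpha\kappa/\sqrt n\ge c_\alpha\kappa\eta_n$. This proves (i), and it proves (ii) for $\kappa\ge\kappa_\alpha$.

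For $\kappa<\kappa_\alpha$, take $f(\theta,\xi)=C_0\xi\theta^{(1)}$ with $\xi$ a uniform sign. Then $G(\theta_t)=-C_0^2n^{-1}\sum_{i\le t}\eta_i$. Both gaps are at most $-C_0^2\eta_n/2$, which completes (ii). The last assertion follows from (ii) and Theorem \ref{t:up}. \qed

\section{Proofs of Theorem \ref{t:train} and Corollary \ref{cor}}

The population estimates in this section are standard. We include them to keep track of constants.

\medskip\noindent\emph{Upper bounds.} Let $\alpha\in[0,1)$, and run one extra step on an independent observation. For any fixed $z$, convexity gives
\[
E\|\theta_i-z\|^2\le E\|\theta_{i-1}-z\|^2-2\eta_iE\{F(\theta_{i-1})-F(z)\}+\eta_i^2(1+\Omega).
\]
Sum over $i\le n+1$. Using $F\ge F(\theta^*)$, Jensen's inequality and $\eta_{n+1}^2\le V$, we get
\[
n\eta_{n+1}E\{F(\bar\theta_n)-F(\theta^*)\}\le\{F(z)-F(\theta^*)\}\sum_{i\le n+1}\eta_i+\tfrac12\|z\|^2+(1+\Omega)V .
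\]
Choose $z=\theta^*$ or $z=0$. Since $\eta_{n+1}\ge\eta_n/2$ and $\sum_{i\le n+1}\eta_i\le C_\alpha n\eta_n$, equation \eqref{split} and Theorem \ref{t:up} give
\begin{equation}\label{total}
\bar\Delta_n\le C_\alpha A_n+2(1+\Omega)\bar\eta^2/\eta_n+C\bar\eta\kappa L .
\end{equation}
For $\alpha<1/2$ this is the upper bound on $R_n(\eta)$, because $\kappa L\ge1$.

Under the hypothesis of Corollary \ref{cor}(i), we have $\kappa L\le\Omega$. Indeed, if $\mu\ge1$ then $\kappa L\le2\mu\log(ed)\le2d/\mu^2$, and if $\mu<1$ then $\kappa L\le2\log(ed)\le2d$. Since $\bar\eta\ge\eta_n$, inequality \eqref{total} proves that part.

\medskip\noindent\emph{Lower bounds.} Let $\alpha<1/2$, so that $\sum_{i\le n}\eta_i\le2n\eta_n$. It suffices to obtain each of the three terms from some problem. The first two problems have losses that do not depend on $x$.

For $A_n$, take $f=a\{(\theta^{(1)}-D)^2+\delta^2\}^{1/2}$ with $a=\min\{1,D/(4n\eta_n)\}$. Then $E\bar\theta_n^{(1)}\le D/2$, so $\bar\Delta_n\ge a(D/2-\delta)$. Letting $\delta\to0$ gives $R_n(\eta)\ge A_n/8$.

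For $\eta_n\Omega$, take $f=a(\|\theta\|^2+\delta^2)^{1/2}$ with $a=\sqrt{\Omega/n}/20\le1$. The average is within distance $2an\eta_n$ of
\[
X=\sum_{i=1}^n\frac{n-i+1}n\,\eta_i\omega_i .
\]
We have $E\|X\|^2\ge n\eta_n^2\Omega/3$. Each coordinate of $X$ has kurtosis at most $6$, so $E\|X\|^4\le6(E\|X\|^2)^2$. H\"older's inequality then gives $E\|X\|\ge\eta_n\sqrt{n\Omega}/5$. Letting $\delta\to0$ yields $R_n(\eta)\ge\eta_n\Omega/200$.

For $\eta_n\kappa$, use Theorem \ref{t:low}(i) if $\kappa\ge\kappa_\alpha$. Otherwise $N\ge\kappa_\alpha^2$ forces $\mu<\kappa_\alpha$ and hence $\Omega\ge4$. Then $\kappa\le\kappa_\alpha\Omega$, and the preceding bound suffices.

Minimizing over $\eta$, and using $\Omega+\kappa\le2n$, gives the second display of Theorem \ref{t:train}.

Finally, the problem in Theorem \ref{t:low}(i) allows $D=0$, so it has $\bar\Delta_n/B_n\ge c_\alpha\kappa/(1+\Omega)$. Let $n\ge d$. If $\mu\le\sqrt d$, then $\kappa\ge\mu$ and $1+\Omega\le9d/\mu^2$. If $\mu\ge\sqrt d$, then $\kappa=\sqrt d$ and $1+\Omega\le9$. This proves Corollary \ref{cor}(ii). \qed

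\end{document}
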